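\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\herm}{\mathsf{H}}
\newcommand{\eye}{\mathbf{1}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\opA}{\bm{\mathcal{A}}}
\newcommand{\opK}{\bm{\mathcal{K}}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Accuracy of Passivity-Based Gain Scheduling\\ at Frozen Operating Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately $N$ fixed, stable, passive, linear time-invariant subcontrollers can be gain-scheduled to reproduce a given family of passive designs. The schedule is a function of the operating point, the error is measured in the $\mathcal{H}_\infty$ norm at frozen operating points, and the subcontrollers may have any order. For smooth families of stable designs with $n\geq2$ channels and $d$ scheduling variables, the optimal worst-case rate is $N^{-2\lfloor n/2\rfloor}$ with square scheduling matrices and $N^{-2/\min\{d,2n-1\}}$ with scalar scheduling signals. The lower bound for matrices holds for an explicit family with fixed poles and one scheduling variable. When a feedthrough $\delta$ makes this family very strictly passive, reproducing it exactly takes $\Theta(\delta^{-1/(2\lfloor n/2\rfloor)})$ subcontrollers as $\delta\to0$. Two suffice if one scheduling matrix is allowed one additional row.
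\end{abstract}

\section{Introduction}
By the passivity theorem, a very strictly passive (VSP) controller stabilizes every passive plant in the $\mathcal{L}_2$ sense. When one linear time-invariant (LTI) controller cannot cover the operating range, a passive design can be prepared for each operating point. These designs must then be implemented in a way that remains passive as the operating point moves. The architecture of \cite{Damaren,ForbesDamaren} runs $N$ subcontrollers in parallel and multiplies the input and output of each by a scalar scheduling signal. Moalemi and Forbes \cite{MF1} replace the signals by square \emph{scheduling matrices}, show that the VSP property survives, and extend the approach to QSR-dissipative systems in \cite{MF2}. Scheduling on several independent variables is one of their motivations. The benefit of matrices is demonstrated in \cite{MF1,MF2} by simulation, which leaves open how large it can be.

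Related limits are known in other settings. Scalar scheduling forms nonnegative combinations of the subcontrollers, as is also done in passive parametric macromodeling \cite{Ferranti}. Positive linear polynomial operators of degree $N$ cannot converge faster than $N^{-2}$ on all smooth functions \cite{Korovkin}. That barrier does not apply when the subcontrollers and the scheduling matrices are all adapted to the designs, and it is in fact exceeded below. Matrix scheduling is closer to a positive semidefinite factorization \cite{GPT} with blocks of fixed size. Obstructions to such factorizations are proved in \cite{Fawzi,Averkov,Saunderson,SongParrilo}. They concern exact representations or cones of growing dimension, rather than the rate of approximation in a fixed dimension.

The contribution of this work is the optimal rate at which each architecture reproduces a smooth family of stable passive designs at frozen operating points. The subcontrollers are stable, passive, and LTI, and may have any order. With $n\geq2$ channels and $d$ scheduling variables, the rates are
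\begin{equation*}
\underbrace{N^{-2\lfloor n/2\rfloor}}_{\text{square matrices}}
\qquad\text{and}\qquad
\underbrace{N^{-2/\min\{d,\,2n-1\}}}_{\text{scalar signals}}.
\end{equation*}
Every family attains these rates up to a constant that depends on the family, and for each rate there is an explicit family that does no better. Scheduling matrices therefore remove $d$ from the exponent, but they saturate at an order set by the number of channels. The family that proves this saturation is reproduced without error by one subcontroller with an $(n+1)\times n$ scheduling matrix, so the limit comes from requiring the matrices to be square.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:problem} poses the approximation problem and proves four lemmas. The upper and lower bounds are in Section~\ref{sec:main}. Section~\ref{sec:example} treats a two-link robot with explicit constants, and Section~\ref{sec:closing} concludes.

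\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Matrices and column matrices are set in bold. The identity is $\eye$, its columns are $\mbf e_k$, and $j^2=-1$. The conjugate transpose is $(\cdot)^\herm$, and $\He\mbf M=(\mbf M+\mbf M^\herm)/2$. The operations $\re$ and $\im$ act entrywise. The Euclidean and induced $2$-norms are $\|\cdot\|$, and the $\mathcal H_\infty$ norm is $\|\cdot\|_\infty$. Throughout,
\begin{equation*}
n\geq2,\quad d\geq1,\quad r=\lfloor n/2\rfloor,\quad \bar d=\min\{d,2n-1\}.
\end{equation*}
The symbols $c$ and $C$ denote positive constants that may change from line to line. They depend on the design family in upper bounds, and only on $n$ in lower bounds.

\subsection{Definitions}
\begin{definition}[Passive and VSP Transfer Matrices]
A transfer matrix is \emph{stable} if it is real-rational and proper with all poles in the open left half-plane. A square stable $\mbf G$ is \emph{passive} if $\He\mbf G(j\omega)\succeq0$ for all $\omega\in\mathbb R$. It is \emph{VSP} if $\mbf G-\delta\eye$ is passive for some $\delta>0$.
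\end{definition}

\begin{definition}[Design Family]
Let $\mathcal R=[1,2]^d$. A \emph{design family} consists of passive $n\times n$ transfer matrices
\begin{equation*}
\mbf K_\rho(s)=\mbf C(\rho)(s\eye-\mbf A(\rho))^{-1}\mbf B(\rho)+\mbf D(\rho),\quad\rho\in\mathcal R,
\end{equation*}
where the four matrices are twice continuously differentiable in $\rho$ and every $\mbf A(\rho)$ is Hurwitz. The family has \emph{fixed poles} if $\mbf A$ is constant.
\end{definition}

\section{Problem Formulation}\label{sec:problem}
\subsection{Gain-Scheduling Architecture}
With the operating point $\rho(t)$ as the scheduling variable, the controller of \cite{MF1} is
\begin{equation}\label{eq:arch}
\mbf u_i=\bPhi_i(\rho)\mbf u_{\rm c},\quad
\mbf y_i=\mbf G_i\mbf u_i,\quad
\mbf y_{\rm c}=\sum_{i=1}^N\bPhi_i^\trans(\rho)\mbf y_i,
\end{equation}
where the positive gains $\alpha_i$ of \cite{MF1} have been absorbed into the $\mbf G_i$. For constant $\rho$, its transfer matrix is
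\begin{equation}\label{eq:frozen}
\bar{\mbf G}_\rho(s)=\sum_{i=1}^N\bPhi_i^\trans(\rho)\mbf G_i(s)\bPhi_i(\rho).
\end{equation}

\begin{definition}[Bank]
A \emph{bank of size $N$} consists of stable passive $n\times n$ subcontrollers $\mbf G_1,\dots,\mbf G_N$ and Borel functions $\bPhi_i:\mathcal R\to\mathbb R^{n\times n}$. The bank is
\begin{itemize}
\item \emph{scalar} if $\bPhi_i(\rho)=\phi_i(\rho)\eye$ for all $i$, and
\item \emph{admissible} if every $\mbf G_i$ is VSP, every $\bPhi_i$ is continuous, and at each $\rho$ some $\bPhi_i(\rho)$ is nonsingular.
\end{itemize}
Its \emph{error} for a design family is $\sup_{\rho\in\mathcal R}\|\mbf K_\rho-\bar{\mbf G}_\rho\|_\infty$. Its \emph{band error} is defined in the same way using only the frequencies $1\leq\omega\leq\sqrt2$.
\end{definition}

Since $\mathcal R$ is compact, the scheduling matrices of an admissible bank are bounded and uniformly strongly active. By \cite[Theorems 1 and 2]{MF1}, \eqref{eq:arch} is then VSP along every trajectory $\rho(t)\in\mathcal R$. The upper bounds below use admissible banks. The lower bounds hold for all banks, and already for the band error.

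\subsection{Properties of Banks}
The substitution $z=(1-s)/(1+s)$ maps the extended imaginary axis to the circle $z=e^{j\theta}$. A stable transfer matrix becomes a power series in $z$ with real, absolutely summable coefficients. Any series of this kind whose Hermitian part is positive semidefinite on the circle is called a \emph{generalized subcontroller}, whether or not it is rational.

\begin{lemma}\label{lem:completion}
Let $\mbf H(\theta)$ be a $2\pi$-periodic, continuously differentiable, Hermitian matrix function with Fourier coefficients $\hat{\mbf H}_k$, and define
\begin{equation*}
\opA[\mbf H](z)=\re\hat{\mbf H}_0+2\sum_{k\geq1}(\re\hat{\mbf H}_k)z^k.
\end{equation*}
Then $\|\opA[\mbf H]\|_\infty\leq C\sup_\theta(\|\mbf H\|+\|\mbf H'\|)$. If $\mbf H\succeq0$, then $\opA[\mbf H]$ is a generalized subcontroller. If $\mbf K$ is stable, then $\mbf K-\opA[\He\mbf K]$ is a constant real skew-symmetric matrix.
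\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality and Parseval's identity give $\sum_{k\geq1}\|\hat{\mbf H}_k\|\leq C\sup_\theta\|\mbf H'\|$. Comparing Fourier coefficients gives $\He\opA[\mbf H](e^{j\theta})=\frac12(\mbf H(\theta)+\overline{\mbf H(-\theta)})$. It also shows that $\mbf K-\opA[\He\mbf K]$ is the skew-symmetric part of the constant coefficient of $\mbf K$.
\end{proof}

The map $\opA$ is real-linear, fixes $\eye$, and satisfies $\opA[\bPhi^\trans\mbf H\bPhi]=\bPhi^\trans\opA[\mbf H]\bPhi$ for constant real $\bPhi$.

\begin{lemma}\label{lem:regular}
Consider a design family, generalized subcontrollers $\mbf G_1,\dots,\mbf G_N$, and $\epsilon>0$. Suppose that for each $\rho$ there are real $n\times n$ matrices $\bPhi_i(\rho)$ for which \eqref{eq:frozen} is within $\epsilon$ of $\mbf K_\rho$. Then an admissible bank of size $2^dN+1$ has error at most $2\epsilon$. This bank is scalar if the $\bPhi_i(\rho)$ are multiples of $\eye$.
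\end{lemma}
\begin{proof}
Let $\psi_k$ be the multilinear hat functions of a uniform grid on $\mathcal R$ with nodes $\rho_k$. For a fine enough grid, $\sum_k\psi_k(\rho)\mbf K_{\rho_k}$ is within $\epsilon/2$ of $\mbf K_\rho$. Divide the nodes into $2^d$ classes by the parities of their grid indices. At each $\rho$, at most one hat function of each class is nonzero. For every class and every $i$, schedule a copy of $\mbf G_i$ by $\sum_k\sqrt{\psi_k(\rho)}\,\bPhi_i(\rho_k)$, summed over that class. These schedules are continuous and produce $\sum_k\psi_k(\rho)\bar{\mbf G}_{\rho_k}$, whose error is at most $3\epsilon/2$.

Next, truncate each power series with error at most $\epsilon'$ and add $2\epsilon'\eye$. The result is stable and VSP. Append the subcontroller $\epsilon'\eye$ with schedule $\eye$. The schedules are bounded, so these changes cost at most $\epsilon/2$ for small $\epsilon'>0$.
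\end{proof}

\subsection{Two Matrix Lemmas}
The first lemma drives the upper bounds. It removes the high-degree terms of a polynomial factor at a cost that is quadratic in their size.

\begin{lemma}\label{lem:local}
Let $1\leq k\leq L$ and $\mbf v(x)=\sum_{a=0}^L\mbf v_ax^a$, where $\mbf v_a\in\mathbb C^n$ and $\|\mbf v_a\|\leq\beta$ for $a\geq k$. There are $\mathbb C^n$-valued polynomials $\mbf p_{a,\pm,l}$ of degree less than $k$ such that, for real $x$,
\begin{multline*}
\mbf v\mbf v^\herm+(2L+1)L^2\beta^2\eye\\
=\sum_{a=0}^{2L}\sum_\pm(1\pm x^a)\sum_{l=0}^n\mbf p_{a,\pm,l}\,\mbf p_{a,\pm,l}^\herm.
\end{multline*}
Their coefficients are bounded in terms of $L$, $\beta$, and $\max_a\|\mbf v_a\|$.
\end{lemma}
\begin{proof}
Write $\mbf v=\mbf p+\mbf q$, where $\mbf p$ collects the terms of degree less than $k$, and let $\kappa=L-k+1\leq L$. Expanding the products shows that
\begin{multline*}
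\mbf v\mbf v^\herm=\sum_{a=k}^L\sum_\pm\frac{1\pm x^a}{2\kappa}(\mbf p\pm\kappa\mbf v_a)(\mbf p\pm\kappa\mbf v_a)^\herm\\
+\Big(\mbf q\mbf q^\herm-\kappa\sum_{a=k}^L\mbf v_a\mbf v_a^\herm\Big).
\end{multline*}
The last bracket equals $\sum_{a=0}^{2L}\mbf R_ax^a$ with Hermitian $\mbf R_a$ of norm at most $L^2\beta^2$. Moreover,
\begin{equation*}
\mbf R_ax^a+L^2\beta^2\eye=\sum_\pm\frac{1\pm x^a}{2}(L^2\beta^2\eye\pm\mbf R_a).
\end{equation*}
Each matrix $L^2\beta^2\eye\pm\mbf R_a$ is positive semidefinite, so it is a sum of $n$ outer products of constant columns.
\end{proof}

The second lemma is used in the lower bound. It states that a nearly triangular matrix with unit diagonal cannot have small rank, even if its other entries are large. The proof is the determinant argument used to bound the eluder dimension of linear classes \cite{Russo}.

\begin{lemma}\label{lem:tri}
Let $q=5n+1$ and $0<\tau\leq1$. Suppose that $[g_{ab}]\in\mathbb C^{q\times q}$ has rank at most $n$, that $g_{aa}=1$, that $|g_{ab}|\leq\tau$ for $b<a$, and that $|g_{ab}|\leq\tau^{-4}$ for all $a,b$. Then $\tau\geq\tau_0$, where $\tau_0=q^{-q/2}(2q^2)^{-n/2}$.
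\end{lemma}
\begin{proof}
Let $\mbf g_b$ be the $b$th column and $\mbf V_a=\tau^2\eye+\sum_{b<a}\mbf g_b\mbf g_b^\herm$. By the Cauchy--Schwarz inequality,
\begin{equation*}
1=|\mbf e_a^\trans\mbf g_a|^2\leq(\mbf e_a^\trans\mbf V_a\mbf e_a)(\mbf g_a^\herm\mbf V_a^{-1}\mbf g_a)\leq q\tau^2\,\mbf g_a^\herm\mbf V_a^{-1}\mbf g_a.
\end{equation*}
Since $\det\mbf V_{a+1}=(1+\mbf g_a^\herm\mbf V_a^{-1}\mbf g_a)\det\mbf V_a$, it follows that
\begin{equation*}
(q\tau^2)^{-q}\leq\frac{\det\mbf V_{q+1}}{\det\mbf V_1}\leq(1+q^2\tau^{-10})^n\leq(2q^2)^n\tau^{-10n}.
\end{equation*}
The middle inequality holds because $\sum_b\mbf g_b\mbf g_b^\herm$ has rank at most $n$ and norm at most $q^2\tau^{-8}$. The claim follows from $2q-10n=2$.
\end{proof}

\section{Main Contribution}\label{sec:main}
This section first constructs banks that attain the two rates for every design family, and then shows that neither exponent can be increased. Exact reproduction of designs with feedthrough is treated last.

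\subsection{Achievable Accuracy}
The construction assigns subcontrollers to frequency bands instead of operating points. On each band, the scheduling matrices carry Taylor coefficients of a spectral factor of the design.

\begin{theorem}\label{thm:upper}
For every design family there is a constant $C$ such that, for all $N\geq1$,
\begin{enumerate}
\item some admissible bank of size at most $N$ has error at most $CN^{-2r}$, and
\item some admissible scalar bank of size at most $N$ has error at most $CN^{-2/\bar d}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: Spectral factorization.}
Let $\mbf A(\rho)$ have size $\nu$, and put $\Delta_\rho(z)=\det((1-z)\eye-(1+z)\mbf A(\rho))$. By compactness, $|\Delta_\rho|$ is bounded above and away from zero on the circle, uniformly in $\rho$. Let $\mbf H_\rho(\theta)$ be the Hermitian part of $\mbf K_\rho$ at $z=e^{j\theta}$. Then $|\Delta_\rho|^2\mbf H_\rho$ is a positive semidefinite trigonometric matrix polynomial of degree at most $\nu$. The matrix Fej\'er--Riesz theorem \cite{DR} states that any such polynomial equals $\mbf V\mbf V^\herm$ on the circle, where $\mbf V(z)$ is an $n\times n$ polynomial of degree at most $\nu$. Here $\mbf V$ is bounded on the circle uniformly in $\rho$, and hence so are its coefficients. The columns $\mbf f_{\rho,l}$ of $\mbf V/\Delta_\rho$ therefore satisfy
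\begin{equation}\label{eq:factor}
\mbf H_\rho(\theta)=\sum_{l=1}^n\mbf f_{\rho,l}(\theta)\mbf f_{\rho,l}^\herm(\theta),
\end{equation}
and each of their $\theta$-derivatives is bounded uniformly in $\rho$. No regularity of these columns in $\rho$ is needed.

\emph{Step 2: Localization.}
Fix $k\in\{1,r\}$ and an integer $m\geq3$. For $b=1,\dots,m$, let $\theta_b=2\pi b/m$ and $x_b=m(\theta-\theta_b)/(2\pi)$, with $\theta-\theta_b$ taken in $[-\pi,\pi)$. Let $\chi_b=\cos^2(\pi x_b/2)$ for $|x_b|\leq1$, and $\chi_b=0$ otherwise. These functions sum to one, at most two are nonzero at any $\theta$, and $|\chi_b'|\leq Cm$.

Let $\mbf v_{\rho,l,b}(x_b)$ be the Taylor polynomial of $\mbf f_{\rho,l}$ at $\theta_b$ of degree $L=2k+1$. On the support of $\chi_b$, the Taylor remainder is $O(m^{-2k-2})$ and its $\theta$-derivative is $O(m^{-2k-1})$. Thus $\mbf E_\rho=\mbf H_\rho-\sum_{b,l}\chi_b\mbf v_{\rho,l,b}\mbf v_{\rho,l,b}^\herm$ satisfies $\|\mbf E_\rho\|+\|\mbf E_\rho'\|\leq Cm^{-2k-1}$, and Lemma~\ref{lem:completion} gives
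\begin{equation}\label{eq:E}
\|\opA[\mbf E_\rho]\|_\infty\leq Cm^{-2k-1}.
\end{equation}
In the variable $x_b$, all Taylor coefficients of degree at least $k$ are bounded by one number $\beta=Cm^{-k}$. Lemma~\ref{lem:local} yields
\begin{equation}\label{eq:decomp}
\mbf H_\rho+\mu\eye=\mbf E_\rho+\sum_{b,a,\pm}\chi_b(1\pm x_b^a)\sum_{l=1}^{n(n+1)}\mbf p\mbf p^\herm.
\end{equation}
Here $0\leq a\leq2L$, the constant $0\leq\mu\leq Cm^{-2k}$ is independent of $\rho$, and each $\mbf p=\mbf p_{\rho,b,a,\pm,l}(x_b)$ has degree less than $k$ and coefficients bounded by $C$. The weights $\chi_b(1\pm x_b^a)$ are nonnegative and independent of $\rho$.

\emph{Step 3: Scheduling matrices.}
Take $k=r$ and
\begin{equation*}
\mbf h(x)=\begin{bmatrix}1&j&x&jx&\cdots&x^{r-1}&jx^{r-1}\end{bmatrix}^\trans,
\end{equation*}
with a zero appended if $n$ is odd. Every $\mbf p$ in \eqref{eq:decomp} equals $\bPhi^\trans\mbf h$ for a real $n\times n$ matrix $\bPhi$, whose rows hold the real and imaginary parts of the coefficients of $\mbf p$. Applying $\opA$ turns the sum in \eqref{eq:decomp} into the form \eqref{eq:frozen}, with $n(n+1)$ copies of each generalized subcontroller
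\begin{equation*}
\opA\big[\chi_b(1\pm x_b^a)\mbf h(x_b)\mbf h^\herm(x_b)\big].
\end{equation*}
The skew-symmetric constant $\mbf K_\rho-\opA[\mbf H_\rho]$ takes one more subcontroller. Indeed, by the real normal form, every real skew-symmetric $n\times n$ matrix equals $\bPhi^\trans\mbf J\bPhi$ for some $\bPhi$, where $\mbf J$ is a fixed skew-symmetric matrix of rank $2r$. Equation \eqref{eq:E} and Lemma~\ref{lem:regular}, applied to $\mbf K_\rho+\mu\eye$, now give an admissible bank of size at most $Cm$ with
\begin{equation}\label{eq:key}
\sup_\rho\|\mbf K_\rho+\mu\eye-\bar{\mbf G}_\rho\|_\infty\leq Cm^{-2r-1}.
\end{equation}
Since $\mu\leq Cm^{-2r}$, taking $m$ proportional to $N$ proves the first claim. The finitely many small $N$ are covered by enlarging $C$.

\emph{Step 4: Scalar signals.}
Multilinear interpolation of $\mbf K_\rho$ on a uniform grid uses $(m+1)^d$ passive subcontrollers with nonnegative weights and has error $O(m^{-2})$. With Lemma~\ref{lem:regular}, this gives the rate $N^{-2/d}$.

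For the rate $N^{-2/(2n-1)}$, take $k=1$, so that each $\mbf p$ in \eqref{eq:decomp} is constant. Let $\mathcal V\subset\mathbb C^n$ consist of the columns with one entry equal to $1$ and all real and imaginary parts in $[-1,1]\cap m^{-1}\mathbb Z$. This set has at most $n(2m+1)^{2n-2}$ elements. For $\mbf p\neq\mbf0$, divide $\mbf p$ by an entry of largest modulus to obtain $\hat{\mbf p}$. Round the real and imaginary parts of $\hat{\mbf p}$ at random to adjacent grid values, independently and without bias. The resulting $\mbf v\in\mathcal V$ satisfies $\mathbb E\,\mbf v\mbf v^\herm=\hat{\mbf p}\hat{\mbf p}^\herm+\bm\Gamma$, where $\bm\Gamma$ is diagonal and $0\preceq\bm\Gamma\preceq m^{-2}\eye$. Since $\mathcal V$ contains the columns of $\eye$, there is one constant $C$ for which every $\mbf p\mbf p^\herm+Cm^{-2}\eye$ is a nonnegative combination of the $\mbf v\mbf v^\herm$, $\mbf v\in\mathcal V$.

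The weights in \eqref{eq:decomp} have a constant sum. Adding $Cm^{-2}\eye$ to every $\mbf p\mbf p^\herm$ therefore only increases $\mu$ by $O(m^{-2})$. Hence $\mbf K_\rho$ is within $O(m^{-2})$ of a nonnegative combination of the $O(m^{2n-1})$ generalized subcontrollers $\opA[\chi_b(1\pm x_b^a)\mbf v\mbf v^\herm]$ and $\mbf e_l\mbf e_{l'}^\trans-\mbf e_{l'}\mbf e_l^\trans$, $l\neq l'$. Lemma~\ref{lem:regular} completes the proof.
\end{proof}

\subsection{Lower Bound for Scheduling Matrices}
Let $\nu=2r+2$, and let $(\mbf A,\mbf b)$ be the controllable canonical pair with characteristic polynomial $(s+1)^\nu$. Let $\mbf P$ solve $\mbf A\mbf P+\mbf P\mbf A^\trans+\mbf b\mbf b^\trans=\mbf0$. A real polynomial column $\mbf w(s)$ of degree less than $\nu$ satisfies $\mbf w(s)/(s+1)^\nu=\mbf C(s\eye-\mbf A)^{-1}\mbf b$, where $\mbf C$ is its coefficient matrix. Define
\begin{equation*}
\opK[\mbf w](s)=2\mbf C(s\eye-\mbf A)^{-1}\mbf P\mbf C^\trans.
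\end{equation*}
The identity $\mbf b\mbf b^\trans=(j\omega\eye-\mbf A)\mbf P+\mbf P(j\omega\eye-\mbf A)^\herm$ gives the standard relation
\begin{equation}\label{eq:spectrum}
\He\opK[\mbf w](j\omega)=\frac{\mbf w(j\omega)\mbf w^\herm(j\omega)}{(1+\omega^2)^\nu}.
\end{equation}
Thus $\opK[\mbf w]$ is passive. Also, $\opK[\bm\Psi^\trans\mbf w]=\bm\Psi^\trans\opK[\mbf w]\bm\Psi$ for every constant real $\bm\Psi$.

Consider any bank for a family $\opK[\mbf w_\rho]$. For $\lambda=\omega^2\in[1,2]$, write
\begin{align*}
\hat{\mbf w}_\rho(\lambda)&=\mbf w_\rho(j\sqrt\lambda),\\
\mbf H_i(\lambda)&=(1+\lambda)^\nu\He\mbf G_i(j\sqrt\lambda)\succeq0,\\
\mbf T_i(\rho,\lambda)&=\bPhi_i^\trans(\rho)\mbf H_i(\lambda)\bPhi_i(\rho)\succeq0.
\end{align*}
If the band error is at most $3^{-\nu}\eta$ for some $\eta>0$, then \eqref{eq:spectrum} gives
\begin{equation}\label{eq:band}
\Big\|\sum_{i=1}^N\mbf T_i(\rho,\lambda)-\hat{\mbf w}_\rho(\lambda)\hat{\mbf w}_\rho^\herm(\lambda)\Big\|\leq\eta
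\end{equation}
for all $\rho$ and $\lambda$. It therefore suffices to bound $\eta$ in \eqref{eq:band} from below.

Let $\mathcal I=\{0,\dots,n-3\}\cup\{2r-1\}$, where the first set is empty for $n=2$. The set $\mathcal I$ has $n-1$ elements. For $\rho\in[1,2]$, define
\begin{equation}\label{eq:hard}
\mbf w_\rho(s)=\begin{bmatrix}1\\ \big(s^k(s^2+\rho)\big)_{k\in\mathcal I}\end{bmatrix},\qquad
\mbf K^\star_\rho=\opK[\mbf w_\rho].
\end{equation}
This is a design family with $d=1$ and fixed poles. Its dissipation has a tunable notch at $\omega=\sqrt\rho$ in every channel except the first. It is also a design family for any larger $d$, with the other variables unused.

\begin{theorem}\label{thm:matrix}
There is $c>0$, depending only on $n$, such that every bank of size $N$ has band error at least $cN^{-2r}$ for $\mbf K^\star$.
\end{theorem}
\begin{proof}
Assume \eqref{eq:band} with $\eta\leq1/2$, since otherwise there is nothing to prove. The argument finds one subcontroller that is active at the notch frequency for many well-separated values of $\rho$, and shows that its rank is too small for this task.

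\emph{Step 1: Selecting a subcontroller.}
Let $q=5n+1$. By Ramsey's theorem, there is $Q=Q(n)$ such that, whenever the pairs from a $Q$-element set are given three colors, some $q$ elements have all their pairs of one color. Let $M=12QN$, and consider the grid $\{1+a/M:a=1,\dots,M\}$.

Put $\sigma_i(\lambda)=\mbf e_1^\trans\mbf T_i(\lambda,\lambda)\mbf e_1\geq0$. By \eqref{eq:band}, $1/2\leq\sum_i\sigma_i(\lambda)\leq3/2$. Fix an index $i$ for which the sum of $\sigma_i$ over the grid is at least $M/(2N)=6Q$. There is an integer $p\geq1$ such that $\sigma_i\geq p^{-4/3}$ at $pQ$ or more grid points. Otherwise, sorting the values and grouping them in blocks of $Q$ would bound their sum by
\begin{equation*}
\tfrac32Q+Q\sum_{p\geq1}p^{-4/3}\leq\tfrac{11}2Q.
\end{equation*}
Keeping every $p$th of these points gives $\lambda_1,\dots,\lambda_Q$ with
\begin{equation}\label{eq:points}
\sigma_i(\lambda_a)\geq p^{-4/3},\qquad|\lambda_a-\lambda_b|\geq p/M\quad(a\neq b).
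\end{equation}

\emph{Step 2: A matrix of rank at most $n$.}
Abbreviate $\mbf F_a=\bPhi_i(\lambda_a)$ and $\mbf w_{ab}=\hat{\mbf w}_{\lambda_a}(\lambda_b)$, and define
\begin{equation*}
\mbf h_b=\frac{\mbf H_i(\lambda_b)\mbf F_b\mbf e_1}{\sigma_i(\lambda_b)},\qquad
g_{ab}=\mbf e_1^\trans\mbf F_a^\trans\mbf h_b.
\end{equation*}
The matrix $[g_{ab}]$ has rank at most $n$ and unit diagonal. The Cauchy--Schwarz inequality gives $\mbf h_b\mbf h_b^\herm\preceq\mbf H_i(\lambda_b)/\sigma_i(\lambda_b)$. Since every summand in \eqref{eq:band} is positive semidefinite,
\begin{equation*}
(\mbf F_a^\trans\mbf h_b)(\mbf F_a^\trans\mbf h_b)^\herm\preceq p^{4/3}(\mbf w_{ab}\mbf w_{ab}^\herm+\eta\eye).
\end{equation*}
The $(1,1)$ entry of this inequality gives
\begin{equation}\label{eq:gbound}
|g_{ab}|\leq\sqrt{3/2}\,p^{2/3}.
\end{equation}
A congruence by $\eye-\mbf w_{ab}\mbf e_1^\trans$, which annihilates $\mbf w_{ab}$, gives
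\begin{equation}\label{eq:align}
\|\mbf F_a^\trans\mbf h_b-g_{ab}\mbf w_{ab}\|\leq C\sqrt\eta\,p^{2/3}.
\end{equation}

\emph{Step 3: A real linear relation.}
Let $\mathcal B$ be any set of $r+1$ indices, and fix $a_0\in\mathcal B$. For coefficients $(\zeta_b)\in\mathbb C^{\mathcal B}$, $a\in\mathcal B$, and a complex function $f(\lambda)$, put
\begin{equation*}
\Lambda_a(f)=\re\sum_{b\in\mathcal B}\zeta_bg_{ab}f(\lambda_b),\quad
\kappa_a=\Lambda_a\big(\lambda^{r-1}(\lambda-\lambda_a)\big).
\end{equation*}
Choose $(\zeta_b)\neq0$ such that
\begin{equation}\label{eq:relation}
\re\sum_{b\in\mathcal B}\zeta_b\mbf h_b=\mbf0,
\end{equation}
and, if $n$ is even, such that $\kappa_{a_0}=0$ as well. In both cases these are $2r+1$ homogeneous real linear equations in $2r+2$ real unknowns, so the choice is possible. This is the step that needs the scheduling matrix to have only $n$ rows.

Let $P_b(\lambda)=\prod_{b'\in\mathcal B\setminus\{b\}}(\lambda-\lambda_{b'})$ and $\gamma_b=\zeta_bP_b(\lambda_b)$. Rescale by a positive number so that $\max_b|\gamma_b|=1$. By \eqref{eq:points}, $|\zeta_b|\leq(M/p)^r$. Multiply \eqref{eq:relation} by the real matrix $\mbf F_a^\trans$ and use \eqref{eq:align}. For every entry $f$ of $\hat{\mbf w}_{\lambda_a}(\cdot)$, this yields
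\begin{equation}\label{eq:Lambda}
|\Lambda_a(f)|\leq C\sqrt\eta\,M^rp^{2/3-r}\leq C\sqrt\eta\,M^rp^{-1/3}.
\end{equation}
By \eqref{eq:hard}, these entries include, up to sign, the constant $1$ and
\begin{align*}
\lambda^l(\lambda-\lambda_a),&\quad0\leq l\leq r-2,\\
j\sqrt\lambda\,\lambda^l(\lambda-\lambda_a),&\quad0\leq l\leq r-1.
\end{align*}
For odd $n$, they also include $\lambda^{r-1}(\lambda-\lambda_a)$. Hence $\kappa_{a_0}$ obeys the bound in \eqref{eq:Lambda} for both parities of $n$.

The polynomial $P_b-\lambda^{r-1}(\lambda-\lambda_a)$ is real with degree less than $r$. It is therefore a real combination of the listed entries, with coefficients bounded in terms of $n$. The same holds for $j\sqrt\lambda\,P_b$ when $b\neq a$, because then $\lambda-\lambda_a$ divides $P_b$. Moreover,
\begin{align*}
\Lambda_a(P_b)&=\re(\gamma_bg_{ab}),\\
\Lambda_a(j\sqrt\lambda\,P_b)&=-\sqrt{\lambda_b}\,\im(\gamma_bg_{ab}).
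\end{align*}
Consequently, there is $C_1=C_1(n)$ such that, with $\epsilon=C_1\sqrt\eta\,M^rp^{-1/3}$ and for all $a\neq b$ in $\mathcal B$,
\begin{equation}\label{eq:three}
|\gamma_bg_{ab}-\kappa_a|\leq\epsilon,\quad
|\re\gamma_a-\kappa_a|\leq\epsilon,\quad
|\kappa_{a_0}|\leq\epsilon.
\end{equation}

\emph{Step 4: Every $\mathcal B$ contains a small entry.}
Let $\tau=\tau_0p^{-1/6}/2$, with $\tau_0<1$ from Lemma~\ref{lem:tri}. Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
C_1\sqrt\eta\,M^r\leq\tau_0^2/16,
\end{equation}
which is equivalent to $\epsilon\leq\tau^2/4$. Then $|g_{ab}|\leq\tau$ for some $a\neq b$ in $\mathcal B$. To see this, assume that all these entries exceed $\tau$ in modulus. Taking $a=a_0$ in \eqref{eq:three} gives $|\gamma_b|\leq2\epsilon/\tau\leq\tau/2$ for $b\neq a_0$, so $|\gamma_{a_0}|=1$. For any $a\neq a_0$, \eqref{eq:three} then gives
\begin{equation*}
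|g_{aa_0}|\leq|\kappa_a|+\epsilon\leq|\gamma_a|+2\epsilon\leq\tau/2+\tau^2/2\leq\tau,
\end{equation*}
contrary to the assumption.

\emph{Step 5: Conclusion.}
Color a pair $b<a$ red if $|g_{ab}|\leq\tau$, blue if it is not red and $|g_{ba}|\leq\tau$, and green otherwise. Some $q$ indices have all their pairs of one color. Since $q\geq r+1$, Step 4 excludes green. By \eqref{eq:gbound}, all entries have modulus at most $16p^{2/3}\leq\tau^{-4}$. The corresponding principal submatrix of $[g_{ab}]$, or its transpose, thus satisfies the hypotheses of Lemma~\ref{lem:tri} with $\tau<\tau_0$. This is impossible, so \eqref{eq:contra} fails. Since $M=12QN$, it follows that $\eta\geq cN^{-2r}$.
\end{proof}

The use of Ramsey's theorem against semidefinite blocks of bounded size follows \cite{Averkov,Saunderson}, where it is applied to exact zero patterns. Here the weighted selection in Step 1 and the relation \eqref{eq:relation} allow it to be applied to a number of points that depends only on $n$. This is why no loss appears in the rate.

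\subsection{Lower Bound for Scalar Signals}
Define the $(2n-2)\times\bar d$ matrix
\begin{equation*}
\mbf Z(\lambda)=
\begin{cases}
\begin{bmatrix}\mbf e_1&\cdots&\mbf e_{\bar d}\end{bmatrix},&\bar d\leq2n-2,\\
\begin{bmatrix}\eye&\lambda\mbf e_1\end{bmatrix},&\bar d=2n-1.
\end{cases}
\end{equation*}
With $\bm\xi=\mbf Z(-s^2)[\rho_1\ \cdots\ \rho_{\bar d}]^\trans$, let $\mbf K^\circ_\rho=\opK[\mbf w_\rho]$, where now
\begin{equation}\label{eq:hardscalar}
\mbf w_\rho(s)=\begin{bmatrix}1&\xi_1+s\xi_2&\cdots&\xi_{2n-3}+s\xi_{2n-2}\end{bmatrix}^\trans.
\end{equation}

\begin{theorem}\label{thm:scalar}
There is $c>0$, depending only on $n$, such that every scalar bank of size $N$ has band error at least $cN^{-2/\bar d}$ for $\mbf K^\circ$.
\end{theorem}
\begin{proof}
Fix the unused variables, so that $\rho\in[1,2]^{\bar d}$, and assume \eqref{eq:band} with $\eta\leq1/2$. Let $h_i(\lambda)=\mbf e_1^\trans\mbf H_i(\lambda)\mbf e_1$. Let $\mbf z_i=\mbf H_i\mbf e_1/h_i$ where $h_i>0$, and $\mbf z_i=\mbf e_1$ elsewhere. Then $\mbf H_i\succeq h_i\mbf z_i\mbf z_i^\herm$ and $\mbf e_1^\trans\mbf z_i=1$. The $(1,1)$ entry of \eqref{eq:band}, and the trace after a congruence by $\eye-\hat{\mbf w}_\rho\mbf e_1^\trans$, give
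\begin{equation*}
\tfrac12\leq\sum_i\phi_i^2h_i\leq\tfrac32,\qquad
\sum_i\phi_i^2h_i\|\mbf z_i-\hat{\mbf w}_\rho\|^2\leq C_2\eta,
\end{equation*}
with $C_2=C_2(n)$. Let $M_i$ and $E_i$ be the integrals over $(\rho,\lambda)$ of the $i$th terms of these two sums. The indices with $M_i<1/(8N)$ contribute at most $1/8$ to $\sum_iM_i\geq1/2$, and so do those with $E_i>8C_2\eta M_i$. Some index therefore satisfies $M_i\geq1/(8N)$ and $E_i\leq8C_2\eta M_i$.

For this index, $\phi_i^2(\rho)h_i(\lambda)/M_i=f_1(\rho)f_2(\lambda)$ is a product of probability densities, and $(\sup f_1)(\sup f_2)\leq12N$. Draw $\rho$ and $\lambda$ independently from them. Let $\bm\Sigma$ be the covariance of $\rho$, and let $\mbf S=\mathbb E\,\mbf Z^\trans(\lambda)\mbf Z(\lambda)$. For fixed $\lambda$, the mean squared distance from $\hat{\mbf w}_\rho$ to $\mbf z_i$ is at least the variance of $\hat{\mbf w}_\rho$. Since $\lambda\geq1$, this is at least the variance of $\mbf Z(\lambda)\rho$. Hence
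\begin{equation}\label{eq:trace}
\tr(\bm\Sigma\mbf S)\leq8C_2\eta.
\end{equation}

Any density $f$ on $\mathbb R^k$ with covariance $\bm\Sigma'$ satisfies $(\sup f)^2\det\bm\Sigma'\geq c_k>0$. Indeed, Markov's inequality places half of its mass in an ellipsoid whose volume is a constant multiple of $\sqrt{\det\bm\Sigma'}$. Thus $(\sup f_1)^2\det\bm\Sigma\geq c$. If $\bar d=2n-1$, then $\det\mbf S$ is the variance of $\lambda$, so $(\sup f_2)^2\det\mbf S\geq c$. Otherwise the same bound follows from $\mbf S=\eye$ and $\sup f_2\geq1$. The inequality of arithmetic and geometric means and \eqref{eq:trace} give
\begin{equation*}
cN^{-2}\leq\det(\bm\Sigma\mbf S)\leq(8C_2\eta/\bar d)^{\bar d}.\qedhere
\end{equation*}
\end{proof}

\subsection{Exact Reproduction with Feedthrough}
In \cite{MF1}, the designs are made VSP by a small feedthrough $\delta\eye$. For fixed poles, this margin permits zero error, and the required size can be determined.

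\begin{theorem}\label{thm:exact}
Let $0<\delta\leq1$. The constants below do not depend on $\delta$.
\begin{enumerate}
\item For every design family with fixed poles, some admissible bank of size at most $C\delta^{-1/(2r)}$ satisfies $\bar{\mbf G}_\rho=\mbf K_\rho+\delta\eye$ for all $\rho$.
\item Every bank with $\bar{\mbf G}_\rho=\mbf K^\star_\rho+\delta\eye$ for all $\rho$ has size at least $c\delta^{-1/(2r)}$.
\item Two VSP subcontrollers, with continuous scheduling matrices of sizes $(n+1)\times n$ and $n\times n$, give $\bar{\mbf G}_\rho=\mbf K^\star_\rho+\delta\eye$ for all $\rho$. The resulting controller \eqref{eq:arch} is VSP along every trajectory $\rho(t)\in[1,2]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Start from the bank in \eqref{eq:key}. The residual $\mbf R_\rho=\mbf K_\rho+\mu\eye-\bar{\mbf G}_\rho$ is continuous in $\rho$ and has norm at most $\epsilon=Cm^{-2r-1}$. Its entries are linear combinations of $1$, the entries of $(s\eye-\mbf A)^{-1}$, and the entries of the $\mbf G_i$. All residuals therefore lie in one real space of stable transfer matrices of dimension $L\leq Cm$. Auerbach's lemma \cite{LT} states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have unit norm. Hence $\mbf R_\rho=\sum_{l=1}^Lx_l(\rho)\mbf U_l$, where $\|\mbf U_l\|_\infty=1$ and the continuous functions $x_l$ satisfy $|x_l|\leq\epsilon$. The subcontrollers $2\eye\pm\mbf U_l$ are VSP, and
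\begin{equation*}
\sum_{l=1}^L\sum_\pm\frac{\epsilon\pm x_l(\rho)}2(2\eye\pm\mbf U_l)=\mbf R_\rho+2L\epsilon\eye.
\end{equation*}
Appending them, scheduled by the square roots of these weights, produces $\mbf K_\rho+(\mu+2L\epsilon)\eye$ exactly. Since $\mu+2L\epsilon\leq Cm^{-2r}$, this constant is less than $\delta$ for some $m\leq C\delta^{-1/(2r)}$. One static subcontroller supplies the difference, which proves the first claim.

A bank as in the second claim has error $\delta$ for $\mbf K^\star$, so Theorem~\ref{thm:matrix} gives $\delta\geq cN^{-2r}$.

For the third claim, the entries of $\mbf w_\rho$ in \eqref{eq:hard} involve only the $n+1$ monomials $1,s,\dots,s^{n-1},s^{2r+1}$. Collect these in a column $\mbf h(s)$. Then $\mbf w_\rho=\bm\Psi^\trans(\rho)\mbf h$, where $\bm\Psi(\rho)\in\mathbb R^{(n+1)\times n}$ is affine in $\rho$, and
\begin{equation}\label{eq:tall}
\mbf K^\star_\rho=\bm\Psi^\trans(\rho)\opK[\mbf h]\bm\Psi(\rho).
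\end{equation}
Choose $\epsilon'>0$ with $\epsilon'\bm\Psi^\trans\bm\Psi\preceq\frac\delta2\eye$ for all $\rho$. Schedule $\opK[\mbf h]+\epsilon'\eye$ by $\bm\Psi$, and schedule $\eye$ by $(\delta\eye-\epsilon'\bm\Psi^\trans\bm\Psi)^{1/2}$. Their sum is $\mbf K^\star_\rho+\delta\eye$. In \eqref{eq:arch}, the identity $\mbf u_{\rm c}^\trans\mbf y_{\rm c}=\mbf u_1^\trans\mbf y_1+\mbf u_2^\trans\mbf y_2$ does not require square matrices. In addition, $\|\mbf u_2\|^2\geq\frac\delta2\|\mbf u_{\rm c}\|^2$ and $\|\mbf y_{\rm c}\|^2\leq C(\|\mbf y_1\|^2+\|\mbf y_2\|^2)$ at all times. Adding the VSP inequalities of the two subcontrollers therefore shows that \eqref{eq:arch} is VSP.
\end{proof}

\subsection{Discussion}
\begin{table}[t]
\caption{Optimal Worst-Case Rate of the Frozen Error}
\label{tab:rates}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}
\hline\hline
&\multicolumn{3}{c}{Scalar signals}&Square matrices\\
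Channels&$d=1$&$d=2$&$d\geq2n-1$&any $d$\\
\hline
$n=2$&$N^{-2}$&$N^{-1}$&$N^{-2/3}$&$N^{-2}$\\
$n=3$&$N^{-2}$&$N^{-1}$&$N^{-2/5}$&$N^{-2}$\\
$n=4$&$N^{-2}$&$N^{-1}$&$N^{-2/7}$&$N^{-4}$\\
$n=6$&$N^{-2}$&$N^{-1}$&$N^{-2/11}$&$N^{-6}$\\
\hline\hline
\end{tabular}
\end{table}
Table~\ref{tab:rates} summarizes Theorems~\ref{thm:upper}--\ref{thm:scalar}. Scheduling matrices improve the worst-case exponent exactly when $d\geq2$ or $n\geq4$. This supports the suggestion in \cite{MF1} that they suit problems with several scheduling variables. Individual families can benefit more. If $d\leq2n-2$ or $n\geq3$, then \eqref{eq:hardscalar} involves at most $n$ monomials. As in \eqref{eq:tall}, one passive subcontroller with a square scheduling matrix then reproduces $\mbf K^\circ$ exactly.

The exponent $2\lfloor n/2\rfloor$ has a simple source. The $n$ real rows of a scheduling matrix can store $\lfloor n/2\rfloor$ complex Taylor coefficients, and Lemma~\ref{lem:local} squares the resulting error. Theorem~\ref{thm:matrix} shows that no other use of the rows does better in the worst case, including any use of the spare row when $n$ is odd.

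Rectangular scheduling matrices play the role of the multiport transformers of classical network synthesis \cite{AV}, and their effect is not special to $\mbf K^\star$. For any family with fixed poles and order $\nu$, each column in \eqref{eq:factor} has the form $(\bPhi'+j\bPhi'')^\trans\mbf h$. Here $\mbf h=[1\ z\ \cdots\ z^\nu]^\trans/\Delta(z)$, and $\bPhi'$ and $\bPhi''$ are real matrices with $\nu+1$ rows. The cross terms vanish under $\opA$ because $\mbf h\mbf h^\herm$ has real Fourier coefficients. Hence $2n$ copies of $\opA[\mbf h\mbf h^\herm]$, together with $\mbf J$, reproduce every frozen design exactly.

Several restrictions should be noted. The bounds count subcontrollers and not states, and the constructions do not control subcontroller order or the slopes of the schedules. The constant in Theorem~\ref{thm:matrix} involves a Ramsey number and is very small. For the VSP family $\mbf K^\star_\rho+\delta\eye$, the lower bound on the error is $cN^{-2r}-\delta$, and Theorem~\ref{thm:exact} shows that the obstruction does end when $N$ is of order $\delta^{-1/(2r)}$. Finally, nothing is claimed about nonlinear subcontrollers, or about schedules that keep varying in time at a fixed operating point, both of which \cite{MF1} also allows.

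\section{Application Example}\label{sec:example}
\subsection{Plant Description}
Consider a two-link robot with a proportional prewrap, as in \cite{MF1}, and add viscous joint friction. At a rest configuration indexed by $\rho\in[1,2]$, the linearized map from joint torques to joint rates is the inverse of
\begin{equation*}
\mbf Y_\rho(s)=\mbf M(\rho)s+\mbf D_0+\mbf K_{\rm p}/s,
\end{equation*}
where $\mbf M(\rho)\succ0$ is continuous and $\mbf D_0,\mbf K_{\rm p}\succ0$. This is the case $n=2$, $d=1$, for which a direct argument gives an explicit constant.

\subsection{Design Family}
For $n=2$, \eqref{eq:hard} reads $\mbf w_\rho=[1\ \ s(s^2+\rho)]^\trans$, and
\begin{equation*}
\mbf K^\star_\rho(s)=\frac1{16(s+1)^4}\begin{bmatrix}k_{11}&k_{12}\\-k_{12}&k_{22}\end{bmatrix},
\end{equation*}
where
\begin{align*}
k_{11}&=5s^3+20s^2+29s+16,\\
k_{12}&=(\rho-1)(s^2+4s)+5\rho-1,\\
k_{22}&=(\rho^2-2\rho+5)s^3+4(\rho-1)^2s^2\\
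&\quad+(5\rho^2-2\rho+1)s.
\end{align*}
The realization \eqref{eq:tall} uses one fourth-order subcontroller, with
\begin{equation}\label{eq:psi}
\mbf h(s)=\begin{bmatrix}1\\s\\s^3\end{bmatrix},\qquad
\bm\Psi(\rho)=\begin{bmatrix}1&0\\0&\rho\\0&1\end{bmatrix}.
\end{equation}

\subsection{An Explicit Lower Bound}
Consider any bank of size $N$ with $2\times2$ scheduling matrices that satisfies \eqref{eq:band}. Since $\im\mbf H_i$ is skew-symmetric, $\im\mbf T_i=\det\bPhi_i(\rho)\,\im\mbf H_i(\lambda)$. The function
\begin{equation*}
F(\rho,\lambda)=\lambda^{-1/2}\sum_{i=1}^N|\im[\mbf T_i(\rho,\lambda)]_{21}|
\end{equation*}
is therefore a sum of $N$ products of a function of $\rho$ and a function of $\lambda$. Let $x=|\rho-\lambda|\leq1$. Equation \eqref{eq:band}, the bound $|[\mbf T_i]_{21}|^2\leq[\mbf T_i]_{11}[\mbf T_i]_{22}$, and the Cauchy--Schwarz inequality give
\begin{equation*}
x-\eta\leq F\leq\sqrt{(1+\eta)(x^2+\eta)}.
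\end{equation*}
Thus $F^2\leq\eta+\eta^2$ for $x=0$, and $|F-x|\leq\eta/x$ for $x>0$.

Let $M=2N-1$, and sample both variables at $1+a/M$, $a=0,\dots,M$. The samples of $F$ form a $2N\times2N$ matrix of rank at most $N$. In contrast, all singular values of $[\,|a-b|\,]$ are at least $1/2$. Indeed, if the entries of a real column $\mbf v$ sum to zero and have partial sums $S_k$, then $\sum_{a,b}|a-b|v_av_b=-2\sum_kS_k^2\leq-\|\mbf v\|^2/2$. So $M$ eigenvalues are at most $-1/2$, and the remaining one is at least $M/2$ because the trace is zero. The Eckart--Young theorem in the Frobenius norm now gives
\begin{equation*}
\frac N{4M^2}\leq2N\Big(\eta+\eta^2+\frac{\pi^2}3\eta^2M^2\Big).
\end{equation*}
With $y=\eta M^2$, this implies $1/8\leq y+4.3y^2$, and so $y>1/12$. Since $3^\nu=81$ and $M<2N$, the band error is at least
\begin{equation}\label{eq:explicit}
\frac1{81\cdot48N^2}>\frac1{4000N^2}.
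\end{equation}

\subsection{Comparison}
The designed and implemented closed-loop maps from disturbance torque to joint rate are $\mbf W_\rho=(\mbf Y_\rho+\mbf K^\star_\rho)^{-1}$ and $\bar{\mbf W}_\rho=(\mbf Y_\rho+\bar{\mbf G}_\rho)^{-1}$. Both exist on the band because $\mbf D_0\succ0$. Let $\Gamma$ and $e$ be the suprema of $\|\mbf W_\rho^{-1}\|$ and $\|\mbf W_\rho-\bar{\mbf W}_\rho\|$ over $\rho$ and the band. If $e\leq1/(2\Gamma)$, then $\|\bar{\mbf W}_\rho^{-1}\|\leq2\Gamma$, and
\begin{equation*}
\mbf K^\star_\rho-\bar{\mbf G}_\rho=\mbf W_\rho^{-1}(\bar{\mbf W}_\rho-\mbf W_\rho)\bar{\mbf W}_\rho^{-1}
\end{equation*}
shows that the band error is at most $2\Gamma^2e$. By \eqref{eq:explicit}, every bank of size $N$ with $2\times2$ scheduling matrices misses the designed closed loop by
\begin{equation*}
e\geq\min\Big\{\frac1{2\Gamma},\ \frac1{8000\,\Gamma^2N^2}\Big\}.
\end{equation*}
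Scalar linear interpolation of $N$ designs already attains the order $N^{-2}$. The single $3\times2$ scheduling matrix in \eqref{eq:psi} attains $e=0$.

\section{Closing Remarks}\label{sec:closing}
The reproduction of smooth families of stable passive designs by $N$ stable passive LTI subcontrollers has been studied at frozen operating points. For $n\geq2$ channels, the optimal worst-case rates are $N^{-2\lfloor n/2\rfloor}$ with square scheduling matrices and $N^{-2/\min\{d,2n-1\}}$ with scalar signals. These rates measure the design freedom that scheduling matrices add, and show that no choice of such subcontrollers or of square schedules can raise the exponent further. On the family that attains the limit, one additional row in one scheduling matrix removes the error and keeps the passivity guarantee.

\end{document}
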